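# Hardness of Nonnegative Factorization for Matrices of Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative rank of a data matrix is the least number of topics, parts or latent classes that explains it exactly. Computing it is NP-hard, but the known hard instances have growing ordinary rank. Gillis and Glineur conjectured that the problem remains hard when the ordinary rank is fixed to four, and possibly to three. Rank two is easy.

We prove the conjecture for rank three, under randomized reductions. Unless NP = ZPP, the nonnegative rank of a positive integer matrix of rank three cannot be approximated within any constant factor in polynomial time, even when the entries are written in unary. Under the randomized exponential time hypothesis, deciding whether it is at most $r$ takes time $2^{r^{3-o(1)}}$, which matches the exponent in Moitra's algorithm for general matrices. The same reduction applies to the positive semidefinite rank.

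## 1 Introduction

Nonnegative matrix factorization is a standard way to learn a latent representation from data [14]. It writes a matrix $M$ as a sum of $r$ nonnegative matrices of rank one, and the least possible $r$ is the nonnegative rank of $M$. If $M$ is the joint distribution of two observed variables, this is the least number of states of a hidden variable that makes them conditionally independent. Computing it is therefore the noiseless model selection problem for topic models and latent class models.

Vavasis [20] proved that the problem is NP-hard. Arora, Ge, Kannan and Moitra [1] showed that it is polynomial for fixed $r$, and that time $(mm')^{o(r)}$ on $m\times m'$ matrices would contradict the exponential time hypothesis. Moitra [16] solves it in time $2^{O(r^3)}(mm')^{O(r^2)}$, times a polynomial in the bit length. Shitov [19] proved the hardness of the positive semidefinite analogue. All these hardness proofs use matrices whose rank grows with the instance. They leave open the possibility that factorization is easy when the data lie in a subspace of small dimension.

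This is indeed so up to rank two, where the nonnegative rank equals the rank [6]. At rank three the nonnegative rank is already unbounded [3]. Gillis and Glineur [7] studied a *restricted* nonnegative rank, in which the topics must lie in the span of the data. They showed that it is polynomial at rank three and NP-hard from rank four on. They conjectured that the unrestricted problem is also NP-hard at fixed rank four, and possibly three. To our knowledge, no hardness result was known for any fixed rank. The difficulty is that topics outside the span can make a factorization exponentially smaller, and a reduction must control all such factorizations.

**Table 1.** Complexity according to the ordinary rank. The bold entries are proved here, under randomized reductions.

| rank of $M$ | restricted nonnegative rank | nonnegative rank |
|---|---|---|
| at most 2 | polynomial | polynomial [6] |
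| 3 | polynomial [7] | **NP-hard to approximate** |
| fixed, at least 4 | NP-hard [7] | **NP-hard to approximate** |

Our approach is to regard a factorization as a memory and to measure its capacity up to a constant factor. This leads to three questions:

1. How much information can a factorization of size $r$ store?
2. How can we show that it stores no more?
3. How can the amount of information to be stored depend on the answer to an NP-hard problem?

Section 2 gives the definitions and the family of rank three matrices that we use. Sections 3, 4 and 5 answer the three questions in turn, and the main theorem is in Sec. 5.3. Section 6 concludes. Apart from linear and semidefinite duality, the reduction relies on one outside result, the two-query PCP theorem stated in Sec. 5.1.

## 2 Definitions

Logarithms are in base two. Constants hidden in $O(\cdot)$ are absolute in Secs. 2–4. For $x\in\{0,1\}^b$, the function $\xi\mapsto\|\xi-x\|_1$ is affine on the cube $[0,1]^b$, a fact that we use throughout.

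### 2.1 Factorizations and Systems

A **psd factorization** of size $r$ of $M$ consists of positive semidefinite $r\times r$ matrices $U_y,V_x$ such that
$$M(y,x)=\langle U_y,V_x\rangle=\operatorname{tr}(U_yV_x).$$
It is a **nonnegative factorization** if all these matrices are diagonal.

We treat both cases together through a parameter $\theta\in\{2,4\}$. The least size of a nonnegative factorization is denoted $\mathrm{rk}_2(M)$, and that of a psd factorization $\mathrm{rk}_4(M)$. Both are subadditive, neither increases when we pass to a submatrix, and $\mathrm{rk}_4\le \mathrm{rk}_2$.

A **system** of size $s$ has a finite vector $\omega$ of real variables, any finite number of affine equations, and a constraint $G(\omega)\succeq0$. Here $G$ is an affine map into the symmetric $s\times s$ matrices. When $\theta=2$ we require $G$ to be diagonal, so the constraint is a list of $s$ affine inequalities. Variables and equations do not count in the size. When systems are joined, their sizes add.

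### 2.2 Distance Matrices

We number the binary strings by the reflected Gray code. The empty string has $z=0$, and
$$z(x_1x_2\dots x_b)=(2x_1-1)\bigl(2^{b-1}+z(x_2\dots x_b)\bigr).$$
For $b\ge1$, this is a bijection from $\{0,1\}^b$ onto the odd integers between $-2^b$ and $2^b$.

**Definition 1 (shifted distance matrix).** Let $X,Y\subseteq\{0,1\}^b$ be disjoint and nonempty, and let $D\geq 1$ be an integer. Put
$$\mu(y,x)=D\,(z(x)-z(y))^2-1 .$$
The matrix $M_D(X,Y)$ has the entries $\mu(y,x)$ for $y\in Y$ and $x\in X$.

Its entries are positive integers, and each row is a combination of $1$, $z(x)$ and $z(x)^2$. By the Vandermonde determinant, its rank is exactly three when $|X|,|Y|\ge3$. Note also that $\mu(y,y)=-1$.

The next property refines the folding argument by which Hrubeš [10] factorizes the matrix $(i-j)^2$. That argument is a relative of the reflection construction of Ben-Tal and Nemirovski [4].

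**Property 1.** There are vectors $\varphi(x),\psi(x)\in\mathbb R_+^{4b}$ such that, for all $x,y\in\{0,1\}^b$,
$$(z(x)-z(y))^2-\|x-y\|_1=\langle\varphi(x),\psi(y)\rangle .$$

*Proof.* Let $h_l(x)=|z(x_l\dots x_b)|\ge1$. The first bit gives the sign of $z$, so
$$(z(x)-z(y))^2=(h_1(x)-h_1(y))^2+4h_1(x)h_1(y)\,[x_1\ne y_1].$$
Moreover $h_1(x)-h_1(y)=z(x_2\dots x_b)-z(y_2\dots y_b)$. By induction, the left side of the property equals
$$\sum_{l=1}^b\bigl(4h_l(x)h_l(y)-1\bigr)\,[x_l\ne y_l].$$
We write the first factor as $4h_l(x)(h_l(y)-1)+(4h_l(x)-1)$ and the second as $x_l(1-y_l)+(1-x_l)y_l$. Each $l$ then contributes four products of a nonnegative function of $x$ with a nonnegative function of $y$. □

**Example 1.** The strings $01,00,10,11$ receive the numbers $-3,-1,1,3$. For $x=01$ and $y=10$, the squared distance $16$ splits as $4\cdot3\cdot1+4\cdot1\cdot1$, with one term for each differing bit.

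## 3 Factorization Construction

In this section we show that a system of size $O(r)$ can hold a table of $r^\theta w$ bits, for $w\le r$, using numbers with $O(w+\log r)$ bits of precision. This answers question 1. We begin with the link between systems and factorizations.

### 3.1 Separating Systems

**Definition 2 (separation).** Consider a system with distinguished variables $\xi$ that lie in $[0,1]^b$ in every solution. It **separates** $X$ from $Y$ with margin $\delta$ if

- every $x\in X$ is the value of $\xi$ in some solution, and
- every solution satisfies $\|\xi-y\|_1\ge\delta$ for all $y\in Y$.

The passage from systems to factorizations is that of Yannakakis [21] and of Gouveia, Parrilo and Thomas [8]. Hrubeš [11] used it for shifted Hamming distances. Property 1 lets us carry it over to rank three.

**Proposition 1.** If a system of size $s$ separates $X$ from $Y$ with margin $1/D$, then $\mathrm{rk}_\theta(M_D(X,Y))\le s+4b+1$.

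*Proof.* Let $\mathcal S$ be the set of solutions. For $y\in Y$, the function $D\|\xi-y\|_1-1$ is affine and nonnegative on $\mathcal S$. We claim that there are $U_y\succeq0$ and $c_y\ge0$, with $U_y$ diagonal if $\theta=2$, such that
$$D\|\xi-y\|_1-1=\langle U_y,G(\omega)\rangle+c_y\qquad(\omega\in\mathcal S).$$

For $\theta=2$ this is Farkas' lemma. For $\theta=4$, take $\omega^\circ$ in the relative interior of $\mathcal S$. The kernel of $G(\omega^\circ)$ lies in the kernel of $G(\omega)$ for every $\omega\in\mathcal S$, hence for every $\omega$ in the affine hull of $\mathcal S$. We restrict $\omega$ to this hull and $G$ to the range of $G(\omega^\circ)$. The solutions are unchanged and $\omega^\circ$ is now strictly feasible. Semidefinite duality gives the claim.

For each $x\in X$, evaluate the identity at one solution with $\xi=x$. This gives a factorization of size $s+1$ of the matrix $D\|x-y\|_1-1$. The difference between $M_D(X,Y)$ and this matrix has nonnegative rank at most $4b$ by Property 1. □

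### 3.2 Tables of Numbers

**Definition 3 (computation).** Consider a system with input variables $\xi$, which lie in $[0,1]^a$ in every solution, and output variables $\eta$. It **computes** $F:\{0,1\}^a\to\mathbb R^c$ with sensitivity $\kappa$ if, for every $x\in\{0,1\}^a$,

- some solution has $(\xi,\eta)=(x,F(x))$, and
- every solution satisfies $\|\eta-F(x)\|_1\le\kappa\sqrt{\|\xi-x\|_1}$.

A **decoder** for a block $\alpha$ of $k$ variables consists of new variables $\nu_i\ge0$, for $i\in\{0,1\}^k$, with the equations $\sum_i\nu_i=1$ and $\sum_i\nu_i\,i=\alpha$. It has size $2^k$ and forces $\alpha\in[0,1]^k$. When $\alpha=i$, the unit vector at $i$ is a solution. In every solution $\|\alpha-i\|_1=\sum_j\nu_j\|j-i\|_1$, so
$$1-\nu_i\le\min\{1,\|\alpha-i\|_1\}\le\sqrt{\|\alpha-i\|_1}.\tag{1}$$

For $\theta=2$, we arrange a table as a matrix and spend inequalities only on its rows and columns. Hrubeš and Talebanfard [12] obtain the same square-root saving for Boolean tables. For $\theta=4$, the rows and the columns are themselves indexed by the entries of small matrices.

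**Proposition 2.** Every $T:\{0,1\}^a\to[-H,H]$ is computed by a system of size $O(2^{a/\theta})$ with sensitivity $24\cdot2^aH$.

*Proof.* We call the output $t$. For a given solution and a given $x$, we write $\varepsilon=\|\xi-x\|_1$.

*Case $\theta=2$.* Split the input into two blocks of at most $\lceil a/2\rceil$ bits, with decoders $\nu$ and $\nu'$. For every value $i'$ of the first block, impose
$$\Bigl|t-\sum_{j'}T(i',j')\,\nu'_{j'}\Bigr|\le2H(1-\nu_{i'}).$$
The size is $O(2^{a/2})$. For $x=(i,j)$, the unit vectors together with $t=T(i,j)$ form a solution. In any solution, the constraint for $i'=i$ and (1) give
$$|t-T(i,j)|\le2H(1-\nu_i)+2H(1-\nu'_j)\le4H\sqrt\varepsilon .$$

*Case $\theta=4$.* Split the input into four blocks with decoders $\nu^1,\dots,\nu^4$, each of size at most $\rho=2^{\lceil a/4\rceil}$. Put $\Gamma=2H\rho$. Introduce matrices $\Omega,P,Q$ of variables and the equations
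$$\sum_{k',l'}\Omega_{k'l'}=1,\qquad \sum_{k',l'}T(i',j',k',l')\,\Omega_{k'l'}-t=P_{i'j'}+Q_{i'j'}\quad\text{for all }i',j'.$$
Require the three matrices
$$\begin{pmatrix}\mathrm{Diag}(\nu^3)&\Omega\\ \Omega^{\top}&\mathrm{Diag}(\nu^4)\end{pmatrix},\quad
\begin{pmatrix}\Gamma\,\mathrm{Diag}(1-\nu^1)&P\\ P^{\top}&\Gamma I\end{pmatrix},\quad
\begin{pmatrix}\Gamma I&Q\\ Q^{\top}&\Gamma\,\mathrm{Diag}(1-\nu^2)\end{pmatrix}$$
to be positive semidefinite. The size is $O(\rho)$.

For $x=(i,j,k,l)$, take unit vectors for the decoders, $t=T(x)$, and for $\Omega$ the matrix unit at $(k,l)$. The prescribed matrix $P+Q$ then has entries in $[-2H,2H]$ and vanishes at $(i,j)$. Put its row $i$ in $Q$ and its other rows in $P$. Row $i$ of $P$ and column $j$ of $Q$ are zero, and both matrices have operator norm at most $\Gamma$. We therefore have a solution.

Now consider any solution. The $2\times2$ principal minors and (1) give $|\Omega_{k'l'}|\le\sqrt\varepsilon$ whenever $(k',l')\neq(k,l)$. Hence $|\Omega_{kl}-1|\le\rho^2\sqrt\varepsilon$. They also give $|P_{ij}|,|Q_{ij}|\le\Gamma\sqrt\varepsilon$. The equation for $(i,j)$ yields
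$$|t-T(x)|\le(2H\rho^2+2\Gamma)\sqrt\varepsilon\le6H\rho^2\sqrt\varepsilon\le24\cdot2^aH\sqrt\varepsilon.\qquad\square$$

### 3.3 Tables of Bits

One real number can carry many bits, as in the bit extraction technique for neural networks [2]. Our constraints are convex, so we cannot extract the bits by thresholding. Instead we store a number together with its square. This pair is an extreme point of a convex polygon, and Property 1 recovers the bits from it.

**Proposition 3.** Every $F:\{0,1\}^a\to\{0,1\}^w$ is computed by a system of size $O(2^{a/\theta}+w)$ with sensitivity $2^{O(a+w)}$, whose output always lies in $[0,1]^w$.

*Proof.* Apply Prop. 2 twice on the same input, with $H=4^w$. This gives outputs $t_1$ and $t_2$ that compute $z(F(x))$ and $z(F(x))^2$ with sensitivity $\kappa_0=24\cdot2^a4^w$.

Take $\varphi,\psi$ from Property 1 for strings of length $w$. Add variables $\eta\in[0,1]^w$ and $q\in\mathbb R_+^{4w}$, at a cost of $6w$ inequalities. For every $\sigma\in\{0,1\}^w$, add the affine equation
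$$t_2-2z(\sigma)t_1+z(\sigma)^2-\|\eta-\sigma\|_1=\langle\varphi(\sigma),q\rangle .$$

On input $x$, the exact values of $t_1,t_2$ with $\eta=F(x)$ and $q=\psi(F(x))$ satisfy all these equations. In any solution the right sides are nonnegative, so the equation for $\sigma=F(x)$ gives
$$\|\eta-\sigma\|_1\le\bigl(t_2-z(\sigma)^2\bigr)-2z(\sigma)\bigl(t_1-z(\sigma)\bigr)\le(1+2^{w+1})\,\kappa_0\sqrt{\|\xi-x\|_1}.\qquad\square$$

When the entries of a table are short, we group several of them into one word.

**Proposition 4.** Let $g\le2^a$ be a power of two. Every $F:\{0,1\}^a\to\{0,1\}^c$ is computed by a system of size $O((2^a/g)^{1/\theta}+gc)$ with sensitivity $2^{O(a+gc)}$, whose output always lies in $[0,1]^c$.

*Proof.* Write $x=(x',j)$, where $j$ consists of the last $\log g$ bits. Apply Prop. 3 to the map $x'\mapsto(F(x',j'))_{j'}$, whose values have $gc$ bits. Let $\eta^{j'}\in[0,1]^c$ be its output blocks and $\kappa_1$ its sensitivity.

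Add a decoder $\nu$ for the last $\log g$ input variables, a new output $\zeta\in[0,1]^c$, and the $2gc$ inequalities
$$|\zeta_l-\eta^{j'}_l|\le1-\nu_{j'} .$$
On input $x$, the exact values with $\zeta=F(x)$ satisfy them. In any solution, the inequalities for $j'=j$ and (1) give $\|\zeta-F(x)\|_1\le(c+\kappa_1)\sqrt{\|\xi-x\|_1}$. □

**Example 2.** Take $\theta=2$, $c=1$ and $g=2^{\lfloor a/3\rfloor}$, and add the equation $\zeta=1$. Projecting on $\xi$ gives a polytope of extension complexity $O(2^{a/3})$ whose Boolean points are exactly $F^{-1}(1)$. Hrubeš and Talebanfard [12] proved an upper bound $O(2^{a/2})$ and a worst-case lower bound $2^{(1-o(1))a/3}$ for such polytopes. The correct exponent is thus $1/3$.

## 4 Factorization Counting

We now answer question 2. A small factorization of $M_D(X,Y)$ gives a short description of a set that contains $X$ and avoids $Y$. The proof adapts the rounding argument of Rothvoß [18], which Briët, Dadush and Pokutta [5] extended to psd factorizations.

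**Proposition 5.** For all positive integers $b,D,R$ there is a family $\mathcal Z$ of subsets of $\{0,1\}^b$, with
$$\log|\mathcal Z|=O\bigl(R^\theta\,(b+\log(DR))\bigr),$$
that has the following property. Whenever $\mathrm{rk}_\theta(M_D(X,Y))\le R$, some $Z\in\mathcal Z$ satisfies $X\subseteq Z$ and $Y\cap Z=\emptyset$.

*Proof.* Let $\mathcal K$ be the cone of positive semidefinite $R\times R$ matrices, taken diagonal if $\theta=2$. Its elements have $d=R^{\theta/2}$ entries that may be nonzero. Put $t=d+3$ and $\Lambda=2^b\,4^{b+1}D$. Every column sum of $M_D(X,Y)$ is at most $\Lambda$.

*Scaling.* Take a factorization $\mu(y,x)=\langle U_y,V_x\rangle$ over $\mathcal K$, and let $S=\sum_{y\in Y}U_y$. Replace $U_y$ by $S^{-1/2}U_yS^{-1/2}$, using the pseudo-inverse, and $V_x$ by $S^{1/2}V_xS^{1/2}$. The range of $U_y$ lies in that of $S$, so this is still a factorization over $\mathcal K$. Now $U_y\preceq I$, so the entries of $U_y$ lie in $[-1,1]$. Also $\operatorname{tr}V_x=\sum_y\mu(y,x)\le\Lambda$.

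*Choice of rows.* Regard $\mu(y,\cdot)$ as a function on all of $\{0,1\}^b$. These functions lie in a space of dimension at most three. Hence the pairs $(\mu(y,\cdot),U_y)$, for $y\in Y$, span a space of dimension at most $t$. Choose among them a basis of maximal volume. By Cramer's rule, every pair is a combination of this basis with coefficients in $[-1,1]$. Let $y_1,\dots,y_t$ list the basis, with repetitions if necessary.

*Rounding.* Let $\bar U_i$ be $U_{y_i}$ with its entries rounded towards zero to multiples of $1/(4td\Lambda)$. If $V\in\mathcal K$ has trace at most $\Lambda$, its entries lie in $[-\Lambda,\Lambda]$, and therefore
$$|\langle U_{y_i}-\bar U_i,V\rangle|\le\frac1{4t}.\tag{2}$$
Let $Z$ be the set of $x\in\{0,1\}^b$ for which some $V\in\mathcal K$ of trace at most $\Lambda$ satisfies
$$|\mu(y_i,x)-\langle\bar U_i,V\rangle|\le\frac1{4t}\qquad(i=1,\dots,t).$$

Taking $V=V_x$ shows that $X\subseteq Z$. Suppose that some $y\in Y$ belongs to $Z$, with witness $V$. By (2), we have $|\mu(y_i,y)-\langle U_{y_i},V\rangle|\le1/(2t)$ for all $i$. Combining these inequalities with the coefficients of the pair of $y$ gives
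$$|\mu(y,y)-\langle U_y,V\rangle|\le1/2 .$$
This is impossible, since $\mu(y,y)=-1$ and $\langle U_y,V\rangle\ge0$.

Finally, $Z$ is determined by the $y_i$ and the $\bar U_i$. These have at most $\bigl(2^b(8td\Lambda+1)^d\bigr)^t$ possible values. Since $d^2=R^\theta$, the bound follows. □

## 5 Factorization Hardness

For question 3 we use an idea from Hirahara's proof of the hardness of learning programs [9]. Each element of a covering problem receives a random key, and the class of each example is hidden under these keys. The keys of a cover suffice to classify all the examples, so the size of a smallest cover governs the memory that is needed. Sections 3 and 4 agree up to an absolute constant, so a large constant gap in the covering problem is enough.

### 5.1 A Covering Problem

A **label cover** instance is a bipartite multigraph together with a map $\pi_e:\Sigma\to\Sigma$, possibly partial, on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$.

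**Fact (Moshkovitz and Raz [17]).** For every fixed $\varepsilon>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3CNF formulas of size $N$ to label cover instances with at most $N^{1+o(1)}$ edges. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a fraction $\varepsilon$ of the edges.

A **clause** over the variables $[n]$ is a quadruple $(v_1,v_2,A_1,A_2)$, with distinct $v_1,v_2\in[n]$ and $A_1,A_2\subseteq\Sigma$. A set $S\subseteq[n]\times\Sigma$ is a **cover** of a family of clauses if it meets $(\{v_1\}\times A_1)\cup(\{v_2\}\times A_2)$ for each of them. The next proposition is a form of the reduction of Lund and Yannakakis [15].

**Proposition 6.** For every fixed integer $L\ge 2$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3CNF formulas of size $N$ to families of clauses over $n\le N^{1+o(1)}$ variables, such that:

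- if the formula is satisfiable, there is a cover of the form $\{(v,\ell(v)):v\in[n]\}$;
- otherwise every cover has at least $Ln$ elements.

*Proof.* Apply the Fact with $\varepsilon=L^{-2}$, and let $E$ be the set of edges. The variables are $\deg(v)$ copies of each vertex $v$, so $n=2|E|$. For each edge $e=(u,v)$, each copy $u'$ of $u$, each copy $v'$ of $v$ and each $B\subseteq\Sigma$, create the clause
$$\bigl(u',\,v',\,\pi_e^{-1}(\Sigma\setminus B),\,B\bigr).$$
A labeling that satisfies every edge gives the required cover, each copy taking the label of its vertex.

Conversely, let $S$ be a cover. For each non-isolated vertex $v$, choose a copy with the fewest labels in $S$, and call this set of labels $S_v$. For an edge $e=(u,v)$, consider the clause on the chosen copies with $B=\Sigma\setminus S_v$. It shows that $\pi_e$ maps some label of $S_u$ into $S_v$.

Pick a label independently and uniformly in each $S_v$. The edge $e$ is satisfied with probability at least
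$$\frac1{|S_u||S_v|}\ge\frac4{(|S_u|+|S_v|)^2}.$$
The average of $|S_u|+|S_v|$ over the edges is $\sum_v\deg(v)|S_v|/|E|\le2|S|/n$. By convexity, some labeling satisfies at least a fraction $(n/|S|)^2$ of the edges. If the formula is unsatisfiable, this forces $|S|\ge Ln$. □

### 5.2 Keys and Examples

Assume that no clause has $A_1=A_2=\emptyset$, and put $\lambda=|\Sigma|$. A **key table** $K$ assigns a string $K(v,\ell)\in\{0,1\}^\lambda$ to each $(v,\ell)\in[n]\times\Sigma$.

The **slots** of a clause are the pairs $(i,\ell)$ with $i\in\{1,2\}$ and $\ell\in A_i$. For each clause, each map $p$ from its slots to $[\lambda]$, and each bit $\beta$, we form the **example**
$$(v_1,v_2,A_1,A_2,p,\chi),\qquad\text{where }\ \chi(i,\ell)=\beta\oplus K(v_i,\ell)_{p(i,\ell)} .$$
We write $v_1$ and $v_2$ on $a=\lceil\log n\rceil$ bits each. The remaining part $(A_1,A_2,p,\chi)$, which we call the **tail**, is written on $b_0$ bits, where $b_0$ depends only on $\Sigma$. An example is thus a string of length $b=2a+b_0$.

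Let $X_K$ be the set of examples with $\beta=1$, and $Y_K$ the set of those with $\beta=0$. These sets are disjoint because every clause has a slot. Each has at most $2^{b_0}n^2$ elements.

**Example 3.** Suppose that a clause has two slots, with keys $01$ and $11$, and that $p$ selects the positions $1$ and $2$. Then $\chi=01$ when $\beta=0$, and $\chi=10$ when $\beta=1$. With the keys $11$ and $10$, which differ from the first ones at both selected positions, the same two strings appear with their classes exchanged.

This exchange is the reason why a fixed set can classify the examples of only a few key tables. We say that $K$ is **compatible** with $Z\subseteq\{0,1\}^b$ if $X_K\subseteq Z$ and $Y_K\cap Z=\emptyset$.

**Proposition 7.** Suppose that every cover has at least $Ln$ elements. For each fixed $Z$, a uniformly random key table is compatible with $Z$ with probability at most $2^{-(L-1)\lambda n}$.

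*Proof.* We may assume that some table $K^\circ$ is compatible with $Z$, and we fix it. For any compatible $K$, let
$$S=\{(v,\ell):K(v,\ell)=K^\circ(v,\ell)\}.$$
Suppose that $S$ misses a clause. For each slot $(i,\ell)$ of this clause, let $p(i,\ell)$ be a position where $K(v_i,\ell)$ and $K^\circ(v_i,\ell)$ differ. The example built from $K$, $p$ and $\beta=1$ then equals the example built from $K^\circ$, $p$ and $\beta=0$. It lies both in $Z$ and outside $Z$, a contradiction.

Hence $S$ is a cover. A random $K$ agrees with $K^\circ$ on a given cover with probability at most $2^{-\lambda Ln}$, and there are at most $2^{n|\Sigma|}=2^{\lambda n}$ covers. □

### 5.3 The Reduction

**Theorem 1.** Fix $\theta\in\{2,4\}$ and an integer $C\ge1$. There is a randomized polynomial-time algorithm that maps a 3CNF formula of size $N$ to a positive integer matrix $M$ of rank three and an integer $r$, such that:

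- if the formula is satisfiable, then always $\mathrm{rk}_\theta(M)\le r$;
- otherwise $\mathrm{rk}_\theta(M)>Cr$ with probability at least $3/4$.

In addition, either one of the following can be ensured:

- (a) the entries of $M$ are bounded by a polynomial in $N$;
- (b) $r\le N^{1/(\theta+1)+o(1)}$.

*Proof.* We use three positive integers $C_0,C_1,C_2$, determined below. They are absolute, and in particular independent of $L$ and $\Sigma$. The algorithm has four steps.

1. Apply Prop. 6 with $L=C_2C^\theta+2$.
2. Choose a power of two $g$ with $a\le g\le n^{1/(\theta+1)}/a$.
3. Put $D=2^{C_0g\lambda}$ and $r=C_1\lceil(n/g)^{1/\theta}\rceil$.
4. Draw a uniformly random key table $K$, and output $M=M_D(X_K,Y_K)$ and $r$.

Two cases are decided directly after step 1. If $n$ is below a constant depending on $L$, we try all labelings. If a clause has no slot, the formula is unsatisfiable. In both cases we output a fixed positive invertible $3\times3$ integer matrix, with $r=3$ or $r=0$ according to the answer.

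We may therefore assume that $n$ is large. Then $g$ exists and $M$ has rank three. Since $\Sigma$ is fixed, the running time is polynomial.

*The satisfiable case.* Let $\{(v,\ell(v))\}$ be a cover. We store one label and one key for each variable:
$$F(v)=\bigl(\ell(v),\,K(v,\ell(v))\bigr).$$
This takes $c\le2\lambda$ bits per variable, and $F$ is arbitrary on unused addresses. Since $a\le g$ and $2^a<2n$, Prop. 4 computes $F$ with size $O((n/g)^{1/\theta}+g\lambda)$ and sensitivity $\kappa=2^{O(g\lambda)}$. Both hidden constants are absolute.

Define a Boolean function $\Phi$ of a tail and of two pairs $(\ell_1,k_1),(\ell_2,k_2)$, each made of a label and a key. It takes the first $i$ with $\ell_i\in A_i$ and returns
$$\chi(i,\ell_i)\oplus(k_i)_{p(i,\ell_i)} .$$
It returns $0$ if there is no such $i$ or if its input is not a valid encoding. Because we have a cover, every example satisfies
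$$\Phi\bigl(\text{tail},F(v_1),F(v_2)\bigr)=\beta .$$

We now build a system on $\xi=(\xi^1,\xi^2,\xi^{\rm tail})$. It contains two copies of the system for $F$, with inputs $\xi^1,\xi^2$ and outputs $\zeta^1,\zeta^2$, and the constraint
$$(\xi^{\rm tail},\zeta^1,\zeta^2)\in\operatorname{conv}\Phi^{-1}(1).$$
This last constraint has size at most $2^{b_0+2c}$, which depends only on $\Sigma$. Every $x\in X_K$ extends to a solution.

Take any solution and any $y=(v_1,v_2,\text{tail})\in Y_K$, and put $\varepsilon=\|\xi-y\|_1$. The Boolean point $(\text{tail},F(v_1),F(v_2))$ is not in $\Phi^{-1}(1)$. Its $\ell_1$ distance to every point of the convex hull is therefore at least $1$. It follows that
$$1\le\varepsilon+2\kappa\sqrt\varepsilon,\qquad\text{hence}\qquad\varepsilon\ge(2\kappa+1)^{-2}.$$
We choose $C_0$ so that $(2\kappa+1)^2\le D$. The system then separates $X_K$ from $Y_K$ with margin $1/D$.

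By Prop. 1, $\mathrm{rk}_\theta(M)$ is at most an absolute constant times $(n/g)^{1/\theta}$, plus $g$ times a constant depending on $\Sigma$. Step 2 ensures that $g\le(n/g)^{1/\theta}/a$. For large $n$, the second term is thus at most $(n/g)^{1/\theta}$. So $\mathrm{rk}_\theta(M)\le r$ for a suitable absolute $C_1$.

*The unsatisfiable case.* Apply Prop. 5 with $R=Cr$. The family $\mathcal Z$ does not depend on $K$. For large $n$ we have $b\le3g$ and $\log R\le g$, so
$$R^\theta\le(2C_1C)^\theta\,\frac ng,\qquad b+\log(DR)\le(C_0+4)\,g\lambda .$$
The factor $g$ cancels in the product, and $\log|\mathcal Z|\le C_2C^\theta\lambda n$ for an absolute $C_2$.

If $\mathrm{rk}_\theta(M)\le Cr$, then $K$ is compatible with some $Z\in\mathcal Z$. By Prop. 7 and the choice of $L$, this has probability at most
$$2^{C_2C^\theta\lambda n}\cdot2^{-(L-1)\lambda n}=2^{-\lambda n}\le1/4 .$$

*The additional guarantees.* For (a), take the least admissible $g$. Then $g<2a$, and the entries of $M$ are at most $4^{b+1}D$, which is polynomial in $n$. For (b), take the largest admissible $g$. Then $r\le n^{1/(\theta+1)+o(1)}$. □

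The first consequence is the conjecture of [7], under randomized reductions and in a form that covers approximation.

**Corollary 1.** Fix $k\ge3$. Unless NP = ZPP, neither the nonnegative rank nor the psd rank of nonnegative integer matrices of rank $k$ can be approximated within a constant factor in deterministic polynomial time. This holds even when the entries are written in unary.

*Proof.* Suppose that an algorithm returns a value between $\mathrm{rk}_\theta$ and $C\,\mathrm{rk}_\theta$. Apply Th. 1(a) with the constant $kC$. Run the algorithm on the block diagonal matrix $M\oplus I_{k-3}$, which has rank $k$, and accept if the value is at most $kCr$.

If the formula is satisfiable, then $\mathrm{rk}_\theta(M\oplus I_{k-3})\le r+k-3\le kr$, and we always accept. Otherwise we reject with probability at least $3/4$. Thus NP $\subseteq$ coRP, which implies NP = ZPP. □

The **randomized exponential time hypothesis** states that 3SAT has no bounded-error algorithm running in time $2^{o(N)}$. By sparsification [13], $N$ may be taken to be the number of clauses.

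**Corollary 2.** Assume this hypothesis and let $\varepsilon>0$. No algorithm decides whether an $m\times m'$ positive integer matrix of rank three has nonnegative rank at most $r$ in time $(mm')^{O(r^{3-\varepsilon})}$, times a polynomial in the bit length. The same holds for the psd rank with $r^{5-\varepsilon}$ in place of $r^{3-\varepsilon}$.

*Proof.* In Th. 1(b), the dimensions and the bit length are polynomial in $N$. Such an algorithm would therefore decide 3SAT in time $2^{N^{1-\Omega(1)}}$. □

In particular, the factor $2^{O(r^3)}$ in Moitra's running time $2^{O(r^3)}(mm')^{O(r^2)}$ cannot be lowered to $2^{O(r^{3-\varepsilon})}$, even for matrices of rank three.

## 6 Conclusion

We have shown that low-dimensional data do not make exact nonnegative factorization tractable. The problem is easy at rank two and hard to approximate from rank three on. Since the restricted problem is polynomial at rank three, the hardness comes from the freedom to place topics outside the span of the data. The proof rests on matching upper and lower bounds for the amount of information in a factorization, and it covers psd factorizations as well.

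Our reduction is randomized, with one-sided error, and we do not prove NP-hardness under deterministic reductions. Randomness is used only to draw a key table that no small factorization can describe. Removing it would require explicit rank three matrices with large nonnegative rank and short entries. The complexity of computing the extension complexity of a single polygon also remains open, since our matrices describe a pair of nested regions of the plane.
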